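# The Arity Threshold of Bag Determinacy: A Cops-Robber Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of views bag-determines a query if the homomorphism counts returned by the views fix those returned by the query. Kwiecień, Marcinkowski and Ostropolski-Nalewaja showed that this property is decidable for Boolean conjunctive queries. They left the case of free variables open, and conjectured that bag determinacy always implies set determinacy. In this paper we find the arity at which the Boolean theory ends. For connected unary views, together with arbitrary Boolean views, we characterize determinacy of any conjunctive query by a one-pebble Cops-Robber game, which makes it decidable. We also prove the conjecture for all views of arity at most one. Both results are sharp: at arity two the conjecture is false, and determinacy is undecidable even for acyclic views whose free variables lie in a single fact.

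## 1 Introduction

Under bag semantics, a conjunctive query returns a table of homomorphism counts, with one entry for each assignment of its free variables. **Determinacy** asks whether the tables of some given queries, called views, fix the table of another query. The question comes from database theory, but it also arises in graph learning. A view with one free variable is a node-level homomorphism count, as used to augment graph neural networks [3, 7], and determinacy tells us which other counts such features carry.

Under set semantics, determinacy is decidable for unary views [13] and undecidable in general [5, 6]. The study of bag semantics was begun by Kwiecień, Marcinkowski and Ostropolski-Nalewaja [8]. They proved decidability when all queries are Boolean, and when all queries are paths. They observed that their Boolean method does not seem to extend to free variables. They also conjectured that bag determinacy implies set determinacy for all conjunctive queries [8, Section 1.2].

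This leads to the following question: **how many free variables can the views have before the Boolean theory breaks down?** One free variable already creates a difficulty. A counterexample must match the views exactly at every element, including the elements of any gadget added to repair a count elsewhere.

We phrase our criterion for determinacy in terms of an idea that Zhou and Zhang [15] use to analyze Weisfeiler-Leman algorithms. They confine pebbles to sets of tuples that are **closed under homomorphisms**, and test whether a count is determined by playing a Cops-Robber game on the query itself. The answer set of a view is such a set, so determinacy has a game of the same kind.

**Main contributions.**

1. We define a one-pebble **Cops-Robber game with views**. It characterizes bag determinacy by Boolean and connected unary views, for queries of any arity over any schema (Theorem 4.2). This yields a decision procedure.
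2. We settle the conjecture of [8] at every arity. It is **true for views of arity at most one** (Corollary 4.3) and **false at arity two** (Proposition A.1).
3. We show that decidability also stops at arity two (Theorem 4.6). This holds for a class of views whose determinacy problem is decidable under set semantics.

**Limitations.** The decision procedure does not cover a unary view that has a component without the free variable, although Corollary 4.3 does. Queries contain no constants. In Theorem 4.6 the schema is part of the input.

## 2 Notations and definitions

### 2.1 Basic notations

A *schema* is a finite set of relation symbols of positive arity. A *structure* consists of a set of elements and a set of facts over them. Structures are finite unless stated otherwise. Two elements are adjacent if they occur in a common fact. Connectivity, distance and degree refer to this adjacency.

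We write $C^a$ for the structure $C$ rooted at $a$, and $C\to D$ if there is a homomorphism from $C$ to $D$. The numbers of homomorphisms and of root-preserving homomorphisms are $\mathrm{Hom}(C,D)$ and $\mathrm{Hom}(C^a,D^x)$. Both are multiplicative over direct products of targets. For connected $C$, the former is additive over disjoint unions.

We use the theorem of Lovász [9] that the functions $\mathrm{Hom}(C,\cdot)$, for pairwise non-isomorphic $C$, are linearly independent.

### 2.2 Queries and determinacy

A *query* $q$ is a nonempty structure $Q$ without isolated elements, called its *body*, together with a tuple $\mathbf x$ of distinct elements, called its *free variables*. Its *arity* is the length of $\mathbf x$. A query of arity zero is *Boolean*.

Let $q(D)[\mathbf d]$ be the number of homomorphisms $Q\to D$ that send $\mathbf x$ to $\mathbf d$. This number is zero if $\mathbf d$ does not lie in $D$. We call $\mathbf d$ an *answer* if the number is positive.

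**Definition 2.1 (Determinacy).** Let $\mathcal V$ be a finite set of queries, called *views*. Structures $D$ and $D'$ *agree on* $\mathcal V$ if $v(D)=v(D')$ for all $v\in\mathcal V$. We say that $\mathcal V$ **bag-determines** $q$ if any two structures that agree on $\mathcal V$ satisfy $q(D)=q(D')$. **Set determinacy** is defined in the same way, with each table replaced by its set of answers.

### 2.3 Flags, branches and available views

Let $C^a$ be connected. A *flag* of $C^a$ is a symbol $E$ such that $E(a,\dots,a)$ is a fact. Delete $a$ from the adjacency graph. Each remaining component, together with $a$ and the facts that meet the component, is a *branch* of $C^a$, rooted at $a$.

Let $\mathbf b(C^a)$ be the vector that counts the branches of each isomorphism type $p$. Then

$$\mathrm{Hom}(C^a,D^x)=\prod_{\text{flags }E}[E(x,\dots,x)\in D]\cdot\prod_p \mathrm{Hom}(p,D^x)^{\mathbf b_p(C^a)}.\tag{1}$$

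**Definition 2.2 (Available view).** A connected unary view $v$ is **available** at $a\in C$ if $v(C)[a]>0$.

Availability is closed under homomorphisms: if $v$ is available at $a$ and $h:C\to D$ is a homomorphism, then $v$ is available at $h(a)$.

## 3 Related works

**Comparisons with [8] and [13].** Lemma 31 of [8] characterizes Boolean bag determinacy by a span condition on connected components. It is the special case of Theorem 4.2 with no free variables, and our treatment of components follows that condition. The main new ingredient is Theorem 4.5, which produces structures that match at every element. Nash, Segoufin and Vianu [13] decide the unary case under set semantics, where no multiplicities have to be matched.

**Pebble games.** As in [15], we play on the query with homomorphism-closed positions, and factor counts over the parts cut off by the pebbles. Views can be divided by one another as well as multiplied, so our Robber spreads signed weights over these parts instead of choosing one of them. No theorem of [15] is used as a black box.

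**Undecidability.** Gogacz and Marcinkowski [5, 6] prove that set determinacy is undecidable, using views of larger arity. Set determinacy is decidable when the free variables of each view lie in one fact, since the associated dependencies are then frontier-guarded (see [2]). Theorem 4.6 therefore depends on multiplicities in an essential way.

Several of our tools have earlier sources. The alternating sums in Appendix B go back to [10]. Proposition A.1 is close to the connectors of [11]. In Appendix D, the numerical use of the infinite Post correspondence problem follows [4], and the quadratic lifting resembles that of [12].

## 4 Results

### 4.1 The Cops-Robber game with views

**Definition 4.1.** Let $C$ be a connected structure with at least one fact. The game on $C$ uses the connected unary views in $\mathcal V$, and has three moves.

1. Cops put a pebble on an element $a\in C$.
2. Robber does one of two things:
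   - he names a flag of $C^a$; or
   - he gives each branch type $p$ an integer weight $\delta_p$, so that $\delta\cdot\mathbf b(C^a)\ne0$.
3. Cops must name a view $v$ available at $a$. In the first case $v$ must have the named flag. In the second case it must satisfy $\delta\cdot\mathbf b(v)\neq0$.

Cops **win at $a$** if, with the pebble on $a$, they can answer every move of Robber. They **win on $C$** if they win at some element.

By linear algebra, Cops win at $a$ exactly when two conditions hold. Every flag of $C^a$ is a flag of an available view, and $\mathbf b(C^a)$ lies in the rational span of the vectors $\mathbf b(v)$ of the available views. In that case every branch of $C^a$ occurs in an available view.

### 4.2 Views of arity at most one

For a query $q$, let $\mathbf n(q)$ count, by isomorphism type, the components of its body that contain no free variable. Let $\mathbf 1_C$ be the unit vector of the type $C$.

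**Theorem 4.2.** *Let $\mathcal V$ consist of Boolean views and connected unary views, and let $q$ be any query, with body $Q$. The following two statements are equivalent:*

**(a).** *$\mathcal V$ bag-determines $q$.*

**(b).** *All of the following hold:*

1. *no component of $Q$ contains two free variables;*
2. *for each free variable $x$, Cops win at $x$ on the component containing $x$;*
3. *$\mathbf n(q)$ lies in the rational span of*
$$\{\mathbf n(v): v\in\mathcal V\text{ is Boolean and }v\to Q\}\cup\{\mathbf 1_C:\text{Cops win on }C\}.$$

In condition 3, only components of $q$ and of the Boolean views matter. Checking (b) thus takes linear algebra and polynomially many homomorphism and isomorphism tests. Hence (a) is decidable in polynomial time with an NP oracle.

**Corollary 4.3.** *If all views have arity at most one, connected or not, then bag determinacy implies set determinacy.*

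The proof of Theorem 4.2 rests on two statements, one for each player. In both, $\mathcal V$ is a finite set of connected unary views and $C$ is as in Definition 4.1.

**Theorem 4.4.** *If Cops win at $a$, and $D,D'$ agree on $\mathcal V$, then $\mathrm{Hom}(C^a,D^x)=\mathrm{Hom}(C^a,D'^x)$ for every $x$.*

**Theorem 4.5.**

*(i) If Cops do not win at $a$, there are rooted structures $X^x$ and $Y^y$ with $v(X)[x]=v(Y)[y]$ for all $v\in\mathcal V$, and $\mathrm{Hom}(C^a,X^x)\ne\mathrm{Hom}(C^a,Y^y)$.*

*(ii) If Cops do not win on $C$, there are structures $A,A'\to C$ that agree on $\mathcal V$ and satisfy $\mathrm{Hom}(C,A)\ne\mathrm{Hom}(C,A')$.*

Appendix B proves these two theorems. Appendix C deduces Theorem 4.2 and Corollary 4.3.

### 4.3 Views of arity two

Proposition A.1 shows that Corollary 4.3 fails for a single binary view. Decidability fails at the same arity.

**Theorem 4.6.** *Bag determinacy is undecidable even when all of the following hold:*

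- *the query is Boolean;*
- *all relation symbols are binary;*
- *every body is a tree, possibly with loops;*
- *every view has either one free variable, or two that lie in a common fact.*

The proof is given in Appendix D.

## 5 Future directions

The remaining case below arity two is that of disconnected unary views. Such a view multiplies a count at an element by a global count, so a counterexample may have to rescale all elements at once. We expect a linear criterion here too, but have not proved one.

It would also be interesting to find decidable classes of binary views beyond the path case of [8]. Path views with an arbitrary query are a natural candidate.

## References

[1] F. Afrati. Determinacy and query rewriting for conjunctive queries and views. *Theoretical Computer Science*, 2011.

[2] V. Bárány, M. Benedikt, B. ten Cate. Rewriting guarded negation queries. *MFCS*, 2013.

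[3] P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

[4] V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 2003.

[5] T. Gogacz, J. Marcinkowski. The hunt for a red spider: conjunctive query determinacy is undecidable. *LICS*, 2015. arXiv:1501.01817.

[6] T. Gogacz, J. Marcinkowski. Red spider meets a rainworm: conjunctive query finite determinacy is undecidable. *PODS*, 2016.

[7] E. Jin, M. Bronstein, İ. Ceylan, M. Lanzinger. Homomorphism counts for graph neural networks: all about that basis. *ICML*, 2024.

[8] J. Kwiecień, J. Marcinkowski, P. Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The Boolean case. *PODS*, 2022. arXiv:2112.12742.

[9] L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1967.

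[10] L. Lovász. A note on the line reconstruction problem. *Journal of Combinatorial Theory, Series B*, 1972.

[11] L. Lovász, B. Szegedy. Contractors and connectors of graph algebras. *Journal of Graph Theory*, 2009.

[12] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica*, 2019.

[13] A. Nash, L. Segoufin, V. Vianu. Views and queries: determinacy and rewriting. *ACM Transactions on Database Systems*, 2010.

[14] K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektronische Informationsverarbeitung und Kybernetik*, 1985.

[15] J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: a homomorphism counting perspective. arXiv preprint, 2024.

## Appendix A. Examples

For directed path queries, bag and set determinacy coincide [1, 8]. Reversing one edge separates them.

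**Proposition A.1.** *The view $v(x,y)=\exists a,b\;E(x,a)\wedge E(b,a)\wedge E(b,y)$ bag-determines $E(x,y)$, but does not set-determine it.*

*Proof.* Let $A$ be the matrix of $E$, indexed by the elements of both structures being compared. The view returns $B=AA^{\top}A$. Since $BB^\top=(AA^\top)^3$ and positive semidefinite cube roots are unique, $B$ determines $AA^\top$. It therefore determines $A=(AA^\top)^+B$, where $^+$ is the pseudoinverse.

On the other hand, take $\{E(1,3),E(2,3),E(2,4)\}$, with and without the extra fact $E(1,4)$. In both structures the answer set of $v$ is $\{1,2\}\times\{3,4\}$. ∎

**Proposition A.2.** *Let $o(x)$ and $i(x)$ be the out-degree and in-degree in a digraph. The views $o(x)^2i(x)$ and $o(x)i(x)^2$ bag-determine the number of walks of length two, but not the number of edges.*

*Proof.* Apply Theorem 4.2. At the middle of a path of length two both views are available, and their vectors $(2,1)$ and $(1,2)$ span $(1,1)$. On a single edge neither view is available. ∎

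## Appendix B. Proofs of Theorems 4.4 and 4.5

### B.1 Proof of Theorem 4.4

If both counts vanish, there is nothing to prove. By symmetry, assume that $C^a\to D^x$. Every view available at $a$ is then positive at $x$ in $D$, and hence in $D'$.

By (1), the flags of these views hold at $x$ in both structures, and their branches have positive counts in both. For each such branch put
$$\gamma_p=\log\mathrm{Hom}(p,D'^x)-\log\mathrm{Hom}(p,D^x).$$
Agreement gives $\gamma\cdot\mathbf b(v)=0$ for every available $v$, so $\gamma\cdot\mathbf b(C^a)=0$. All flags of $C^a$ hold at $x$ in both structures, so (1) gives the result. ∎

The rest of this appendix proves Theorem 4.5. We first build a structure in which the counts at any one element can be tuned freely. We then use it to show that a formula for $\mathrm{Hom}(C,\cdot)$ in terms of the views would be locally polynomial, and compare coefficients.

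### B.2 Coordinates

Let $s$ bound the number of facts in $C$ and in each view. A *sorted structure* is a structure $X$ with a fixed homomorphism to $C$. It may be infinite, provided all degrees are finite. The image of an element is its *sort*.

For $a\in C$, let $\mathcal P_a$ be the finite set of branch types that have at most $s$ facts and map to $C^a$. A branch $p$ has $e(p)$ facts, $k(p)\ge1$ non-root elements, and $\mathrm{aut}(p)$ root-preserving automorphisms.

At an element $x$ of sort $a$ we record:

- its set of flags $\varphi(x)$, which is a subset of the flags of $C^a$;
- the counts $u_p(x)=\mathrm{Hom}(p,X^x)$, for $p\in\mathcal P_a$;
- the numbers $w_p(x)$ of copies of $p$ rooted at $x$, not necessarily induced, for $p\in\mathcal P_a$.

All other branches with at most $s$ facts have count zero at $x$. So do all views that are not available at $a$. By (1), each available view is a monomial in the $u_p$ and the flag indicators.

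**Lemma B.1.** *For fixed $a$ and $\varphi$, there are integer polynomials $\theta_p$ such that*
$$\mathrm{aut}(p)\,w_p=u_p+\theta_p(u).\tag{2}$$
*If $u_{p'}$ is given degree $k(p')$, then $\theta_p$ has degree less than $k(p)$. Thus (2) defines a bijection $u\mapsto w$ of $\mathbb Q^{\mathcal P_a}$.*

*Moreover, let $R$ be a connected rooted structure with at most $m\le s$ facts. The number of injective homomorphisms $R\to X^x$ depends only on $a$, $\varphi(x)$, and the $w_p(x)$ with $e(p)\le m$.*

*Proof.* By Möbius inversion, the injective count of $R$ is $\mathrm{Hom}(R,X^x)$ plus an integer combination of the homomorphism counts of its proper quotients. These quotients are connected, and have fewer elements and no more facts than $R$. Expanding them by (1) and taking $R=p$ gives (2).

The system (2) is triangular in $k(p)$, and $\theta_p$ involves only branches with at most $e(p)$ facts. So the $w_p$ with $e(p)\le m$ determine the $u_p$ with $e(p)\le m$. This proves the last assertion. ∎

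### B.3 Switches

For each $p\in\mathcal P_a$, fix a homomorphism $p\to C^a$. Also fix a fact of $p$ that contains the root, and call it the *hinge*.

Let $p[n]$ be obtained by replacing each non-root element of $p$ by $n$ twins. Each fact of $p$ yields one fact of $p[n]$ for every choice of one twin per non-root element occurring in it. We call the original fact the *origin* of the new ones.

A **switch** of type $p$ and width $n$, at an element $x$ of sort $a$, has one *wing* for each set $J$ of non-hinge facts of $p$. The wing is a fresh copy of the non-root elements of $p[n]$, with the root identified with $x$. It carries the facts whose origins lie in $J$.

The switch has two states. When it is *on*, the wings with $|J|\equiv e(p)-1\pmod 2$ also carry the facts originating from the hinge. When it is *off*, the other wings carry them instead. Toggling a switch changes only facts that contain $x$.

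Let $\kappa\geq\max_p2^{k(p)}$ be a constant, to be fixed below, and let $N$ be a power of two. We build an infinite sorted structure $T$.

- Start with infinitely many *initial* elements of each sort, and no facts.
- Give each element of sort $a$ exactly $\kappa$ on-switches and $\kappa$ off-switches of each type $p\in\mathcal P_a$ and each width $1,2,4,\dots,N$.
- Do the same for all new elements, and continue forever.

Write $w^T(x)$ for the value of $w(x)$ in $T$. From now on, implicit constants and thresholds for "large $N$" never depend on $x$, and implicit constants never depend on $N$.

All degrees are $O(N)$, even if every wing carries its hinge facts. Thus a branch $p$ has $O(N^{k(p)})$ copies at any root. Only $O(N^{k(p)-1})$ of them contain a given element other than the root.

**Lemma B.2.** *Suppose that only switches and flags at $x$ have been changed in $T$. Turning on a switch at $x$ of type $p$ and width $n$ adds to $w(x)$ a vector $z$ that does not depend on those changes. Order $\mathcal P_a$ by $e(\cdot)$, then by $k(\cdot)$, breaking ties arbitrarily. Then*
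$$z_{p'}=0\ \text{ for }p'<p,\qquad z_p=n^{k(p)},\qquad z_{p'}=O(nN^{k(p')-1})\ \text{ for }p'>p.$$
*If $n=1$, then also $z_{p'}=0$ whenever $p'\neq p$ and $e(p')=e(p)$.*

*Proof.* A copy of a branch at $x$ uses no flag of $x$, and its non-root elements are connected. If it meets a wing, it therefore stays within that wing, its descendants and $x$. Corresponding elements of different wings have isomorphic descendants.

By inclusion-exclusion, $z_{p'}$ counts those copies of $p'$ in $p[n]$, with descendants attached, that use a fact of every origin. This forces $e(p')\ge e(p)$.

If $e(p')=e(p)$, such a copy lies in $p[n]$ and projects onto $p$. So $k(p')\ge k(p)$, with equality only if $p'\cong p$. For $n=1$ the copy is $p$ itself. The copies with $p'=p$ correspond to the $n^{k(p)}$ choices of twins.

Finally, every counted copy contains one of the $O(n)$ twins, which gives the upper bound. ∎

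For $x$ of sort $a$, define the box
$$B_x(\eta)=\{w\in\mathbb Z^{\mathcal P_a}: |w_p-w_p^T(x)|\le\eta N^{k(p)}\text{ for all }p\}.$$

**Lemma B.3.** *There is $\eta_*>0$, independent of $N$ and $x$, with the following property. Any $w\in B_x(\eta_*)$ and any set $\varphi$ of flags of $C^a$ can be attained at $x$ by resetting its flags and toggling its switches. Fewer than $2^{k(p)}$ switches of each type $p$ and each width are toggled.*

*Proof.* Start with a target in $B_x(\eta)$, and correct the coordinates in the order of Lemma B.2. Suppose that the remaining error in coordinate $p$ is at most $\varepsilon N^{k(p)}$ in absolute value, where $\varepsilon\le1$.

Write this absolute value in base $2^{k(p)}$. Remove its $i$-th digit by toggling that many switches of width $2^i$ in the required direction. All widths used are at most $\varepsilon^{1/k(p)}N$.

Earlier coordinates do not change. Each later coordinate $p'$ changes by $O(\varepsilon^{1/k(p)}N^{k(p')})$. The number of coordinates is fixed, so all relative errors stay below $1$ if $\eta$ is small enough. ∎

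For a rational $t>0$, write $t^\delta u=(t^{\delta_p}u_p)_p$.

**Lemma B.4.** *Fix $a\in C$, $0<\eta\le\eta_*$, $\delta\in\mathbb Z^{\mathcal P_a}$ and $d\in\mathbb N$. There is a rational $t>1$ such that the following holds for large $N$ and every $x$ of sort $a$.*

*There is a grid $U=\prod_pU_p$, where each $U_p$ consists of more than $d$ nonzero integers, such that for every $\varphi$ the map (2) sends both $U$ and $t^\delta U$ into $B_x(\eta)$.*

*Proof.* Let $M$ be a common multiple of the numbers $\mathrm{aut}(p)$. Consider $M$ elements of sort $a$, on which the relations in $\varphi$ are full and all others are empty. There $u\equiv0\pmod M$ and $w$ is integral. By (2), $w$ is therefore integral for every $u\equiv 0\pmod M$.

Call $u$ *admissible* if $u\equiv0\pmod M$ and
$$|u_p-\mathrm{aut}(p)w^T_p(x)|\le\tfrac\eta2N^{k(p)}\quad\text{for all }p.$$
For admissible $u$ we have $u_p=O(N^{k(p)})$, and so $\theta_p(u)=O(N^{k(p)-1})$. Hence the corresponding $w$ lies in $B_x(\eta)$ for large $N$.

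Choose $t$ so close to $1$ that multiplication by $t^\delta$ moves each coordinate of an admissible $u$ by at most $\frac\eta4N^{k(p)}$. This choice is independent of $N$. Let $U_p$ consist of the nonzero integers within $\frac\eta4N^{k(p)}$ of $\mathrm{aut}(p)w^T_p(x)$ that are divisible by $M$ times the denominator of $t^{\delta_p}$. Both $U$ and $t^\delta U$ consist of admissible vectors, and $|U_p|\to\infty$ with $N$. ∎

### B.4 Proof of Theorem 4.5(i)

Suppose first that Robber wins with weights $\delta$. Take $u\in U$ from Lemma B.4. By Lemma B.3, we can realize both $u$ and $t^\delta u$ at a root that has all flags of $C^a$. The available views have weight zero, so they take equal values. The other views vanish. By (1), the two counts of $C^a$ are nonzero and differ by the factor $t^{\delta\cdot\mathbf b(C^a)}\ne1$.

Suppose instead that Robber wins with a flag. Realize the same $u\in U$ twice: once with all flags of $C^a$, and once without the named flag. The views again take equal values, and exactly one of the two counts of $C^a$ is zero.

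In both cases, restricting to the ball of radius $s$ around the root gives finite structures. ∎

### B.5 Proof of Theorem 4.5(ii)

Fix a winning move for Robber at every $a\in C$. Suppose that no pair $A,A'$ as in the statement exists.

For a finite sorted structure $X$, let $m_X$ be the histogram of the nonzero vectors $\mathcal V(X)[x]=(v(X)[x])_{v\in\mathcal V}$. Consider a rational relation $\sum_i\lambda_im_{X_i}=0$. Clearing denominators and separating signs gives two disjoint unions with the same histogram. After renaming elements they agree on $\mathcal V$, so $\sum_i\lambda_i\mathrm{Hom}(C,X_i)=0$.

Hence $m_X\mapsto\mathrm{Hom}(C,X)$ extends to a linear functional. That is, there is a function $f:\mathbb Q^{\mathcal V}\to\mathbb Q$ with $f(0)=0$ such that
$$\mathrm{Hom}(C,X)=\sum_{x\in X}f(\mathcal V(X)[x])\tag{3}$$
for every finite sorted $X$. The term of an element of sort $a$ with flags $\varphi$ is a function $F_{a,\varphi}$ of $w(x)$.

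A *modification* is a sorted structure on the sorted elements of $T$ that differs from $T$ in finitely many facts. For a modification $X$, let $H(X)$ be the number of homomorphisms from $C$ that are gained, minus the number that are lost. Then
$$H(X)=\sum_x\big(f(\mathcal V(X)[x])-f(\mathcal V(T)[x])\big).\tag{4}$$
Indeed, only elements within distance $s$ of a changed fact contribute, with distance measured in $X\cup T$. So (4) follows by applying (3) to the restrictions of $X$ and $T$ to the elements within distance $2s$ of the changed facts.

**Lemma B.5.** *For a suitable $\kappa$, there are $d$ and $\eta>0$, independent of $N$, such that the following holds for large $N$. For every $x$ of sort $a$ and every $\varphi$, the function $F_{a,\varphi}$ agrees on $B_x(\eta)$ with a polynomial of degree at most $d$.*

*Proof of Lemma B.5.* We prove the following by downward induction on $m=s+1,\dots,1$, for all $x$ and $\varphi$ at once:

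> On $B_x(\eta_m)$, once the coordinates with $e(p)<m$ are fixed, $F_{a,\varphi}$ is a polynomial of degree at most $d_m$ in the remaining coordinates.

For $m=s+1$, take $d_m=0$ and $\eta_m=\eta_*$. Now assume the claim for $m+1$, and put $\ell=sd_{m+1}+s+2$.

Fix $p\in\mathcal P_a$ with $e(p)=m$, and fix $w\in B_x(\eta_{m+1})$. Attain $(\varphi,w)$ at $x$ by Lemma B.3. Choose $\ell$ untouched off-switches at $x$ of type $p$ and width one. They exist if $\kappa\ge2^{k(p)}+\ell$. For $\epsilon\in\{0,1\}^\ell$, let $X_\epsilon$ be the result of turning on those indicated by $\epsilon$.

Sum (4) over all $X_\epsilon$, with signs $(-1)^{|\epsilon|}$. The left side vanishes, since $H(X_\epsilon)$ is a polynomial of degree at most $s<\ell$ in $\epsilon$.

We claim that every $y\ne x$ also contributes zero. All changed facts contain $x$. So the flags of $y$ are unchanged, and $w_{p'}(y)$ differs from $w^T_{p'}(y)$ by $O(N^{k(p')-1})$. In particular, $w(y)$ stays in $B_y(\eta_{m+1})$.

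The element $y$ lies in or below at most one of the $\ell$ switches. Fix the bit of that switch, if there is one. Let $Z$ be any of the others, taken with its descendants and rooted at $x$.

Consider the embeddings at $y$ of a branch $p'$ with $e(p')\le m$. Group them by the set of elements sent into $Z-x$, and by their restriction to the remaining elements. If that set is nonempty, the facts that meet it form a connected structure $R$, rooted at the preimage of $x$. The size of the group is the number of embeddings $R\to Z^x$.

The structure $R$ omits the facts at the root of $p'$, so it has fewer than $m$ facts. By Lemmas B.1 and B.2, its number of embeddings does not depend on the state of $Z$.

Thus the remaining bits change only those coordinates of $w(y)$ with $e(p')>m$. Each coordinate is a polynomial of degree at most $s$ in the bits. By induction, the term of $y$ is a polynomial of degree at most $sd_{m+1}<\ell-1$ in them. Its alternating sum vanishes, as claimed.

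Only $x$ remains, and we obtain
$$\sum_{i=0}^{\ell}(-1)^i\binom\ell iF_{a,\varphi}(w+iz)=0,\tag{5}$$
where $z$ is the effect of one switch. By Lemma B.2, $z=\mathbf 1_p+z'$, where $z'$ is supported on branches with more than $m$ facts, and $z'_{p'}=O(N^{k(p')-1})$.

Put $\eta_m=\eta_{m+1}/2$. For $w\in B_x(\eta_m)$, consider
$$(i,j)\mapsto F_{a,\varphi}(w+iz-jz'),\qquad 0\le i,j\le\ell+d_{m+1}.$$
For large $N$, all arguments lie in $B_x(\eta_{m+1})$. This function has degree less than $\ell$ in $i$ by (5), and degree at most $d_{m+1}$ in $j$ by induction. On the diagonal $i=j$ it therefore has degree less than $\ell+d_{m+1}$.

So on $B_x(\eta_m)$, the function $F_{a,\varphi}$ has degree less than $\ell+d_{m+1}$ separately in each coordinate with $e(p)\ge m$. By interpolation it is jointly polynomial in these coordinates, and we may take $d_m=(\ell+d_{m+1})\max_a|\mathcal P_a|$.

The numbers $d_m$ and $\ell$ do not depend on $\kappa$. Hence $\kappa$ can be fixed in advance, large enough for all steps.
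*End of proof of Lemma B.5.*

Substitute (2) into these polynomials and interpolate over $\varphi$. For each $x$, this gives a polynomial $\Pi_x$ in $u$ and the flag indicators, multilinear in the latter. Its degree is at most some $d'\geq1$ that is independent of $N$.

Write $\Pi_x(X)$ for its value at $x$ in $X$. This value equals $f(\mathcal V(X)[x])$ whenever $w(x)\in B_x(\eta)$. All initial elements of sort $a$ have the same box, so we choose the same polynomial $\Pi_a$ for all of them.

**Lemma B.6.** *For large $N$, the monomial (1) of $C^a$ has coefficient zero in $\Pi_a$.*

*Proof of Lemma B.6.* Use the grid $U$ of Lemma B.4, with more than $d'$ values in each coordinate.

If Robber's move at $a$ is a flag, no view value depends on that flag. So $\Pi_a$ does not depend on it on $U$, and hence not at all.

If his move is $\delta$, the view values are invariant under $u\mapsto t^\delta u$. So $\Pi_a$ is invariant on $U$, and hence everywhere. All its monomials then have $\delta$-weight zero, whereas the monomial of $C^a$ does not.
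*End of proof of Lemma B.6.*

**Lemma B.7.** *For large $N$, every modification $X$ satisfies*
$$H(X)=\sum_x\big(\Pi_x(X)-\Pi_x(T)\big).\tag{6}$$

*Proof of Lemma B.7.* Suppose first that at most $sd'$ facts are changed. Degrees remain $O(N)$, and every fact of a branch contains a non-root element. So each $w_p(x)$ changes by $O(N^{k(p)-1})$, and $w(x)$ stays in its box. In this case (6) is (4).

Now fix any finite set of facts that may be changed, and give each a bit recording whether it is changed. Both sides of (6) are polynomials of degree at most $sd'$ in these bits. They agree at all points with at most $sd'$ ones. Their multilinear forms therefore coincide.
*End of proof of Lemma B.7.*

Fix a large $N$, and let $X$ be any finite sorted structure. Identify its elements with distinct initial elements of the same sorts. Let $T_0$ be $T$ with all facts at these elements deleted. Subtracting (6) for $T_0$ from (6) for $T_0\cup X$ gives
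$$\mathrm{Hom}(C,X)=\sum_{a\in C}\ \sum_{x\in X\text{ of sort }a}\big(\Pi_a(\varphi(x),u(x))-\Pi_a(\varnothing,0)\big).\tag{7}$$

For $g:R\to C$, let $\mathrm{Hom}_g(R,X)$ count the homomorphisms that send each $r$ to an element of sort $g(r)$. For non-isomorphic sorted structures $(R,g)$, these functions of $X$ are linearly independent. Lovász's proof applies unchanged: they are triangular combinations of the sort-preserving injective counts, which form a triangular matrix with nonzero diagonal.

The left side of (7) is $\sum_{g:C\to C}\mathrm{Hom}_g(C,X)$. It contains $(C,\mathrm{id})$ with a positive coefficient.

By (1), each nonconstant monomial of $\Pi_a$ is the count of a connected rooted structure $R$. It contributes $\sum_g\mathrm{Hom}_g(R,X)$ to the right side, where $g$ ranges over the homomorphisms $R\to C^a$.

So for some $a$ and some monomial occurring in $\Pi_a$, one such $g$ is an isomorphism. That monomial is the monomial of $C^a$, contradicting Lemma B.6. ∎

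## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

### C.1 Proof of Theorem 4.2

Call a Boolean view *relevant* if it maps to $Q$. Let $\mathcal C$ be the finite set of component types counted by $\mathbf n(q)$, or by $\mathbf n(v)$ for a relevant $v$. Every member of $\mathcal C$ maps to $Q$.

**(b) ⇒ (a).** Let $D,D'$ agree on $\mathcal V$. By symmetry, it suffices to consider a tuple $\mathbf d$ with $q(D)[\mathbf d]>0$. This count is a product over the components of $Q$. By conditions 1 and 2 and Theorem 4.4, the components with a free variable contribute equally in $D$ and $D'$.

Every $C\in\mathcal C$ has a positive count in $D$. If Cops win on $C$, summing Theorem 4.4 over $x$ shows that its count in $D'$ is the same. Otherwise $C$ occurs in a relevant view, by condition 3, and so its count in $D'$ is positive.

We may therefore define $\gamma_C=\log\mathrm{Hom}(C,D')-\log\mathrm{Hom}(C,D)$ for $C\in\mathcal C$. The vector $\gamma$ is orthogonal to the generators in condition 3, and hence to $\mathbf n(q)$. Thus $q(D)[\mathbf d]=q(D')[\mathbf d]$.

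**¬(b) ⇒ ¬(a).** We consider the first condition that fails.

*Condition 1 fails.* Let $x$ share its component with another free variable. Let $D$ be two disjoint copies of $Q$, and obtain $D'$ by exchanging the names of the two copies of $x$. These structures agree on $\mathcal V$. The free variables of the first copy form an answer on $D$, but not on $D'$.

*Condition 2 fails at $a$.* Take $X^x$ and $Y^y$ from Theorem 4.5(i). Let $D=Q\sqcup X\sqcup Y$, and obtain $D'$ by exchanging the names $x$ and $y$. These structures agree on $\mathcal V$.

Evaluate $q$ with $a$ sent to $x$, and with the other free variables sent to themselves. The factor of the component of $a$ changes. All other factors are equal and positive.

*Condition 3 fails.* There is $\delta\in\mathbb Z^{\mathcal C}$ with $\delta\cdot\mathbf n(q)\ne0$ that is orthogonal to $\mathbf n(v)$ for every relevant $v$, and vanishes wherever Cops win.

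Call a pair $(A,A')$ *balanced* if both structures map to $Q$ and they agree on the unary views. Its *difference* is the vector $(\mathrm{Hom}(C,A')-\mathrm{Hom}(C,A))_{C\in\mathcal C}$. Balanced pairs are closed under exchange of the two sides, disjoint union, and multiplication of both sides by any structure $X$.

The differences therefore form a group that is closed under coordinatewise multiplication by the vectors $(\mathrm{Hom}(C,X))_C$. By Lovász's theorem, those vectors span $\mathbb Q^{\mathcal C}$. Together with Theorem 4.5(ii), this gives, for each $C$ with $\delta_C\ne0$, a balanced pair $(A_C,A'_C)$ with difference $\mu_C\mathbf 1_C$, where $\mu_C\delta_C>0$.

For a rational $t>1$, consider the following linear equations, indexed by these $C$:
$$\lambda_C=\frac{t^{\delta_C}-1}{\mu_C}\Big(\mathrm{Hom}(C,Q)+\sum_{C'}\lambda_{C'}\mathrm{Hom}(C,A_{C'})\Big).$$
They have the form $\lambda=\alpha+B\lambda$, where $\alpha$ and $B$ are nonnegative and tend to zero as $t\to1$. For $t$ near $1$, the solution $(I-B)^{-1}\alpha$ is rational and nonnegative. Let $n$ be a common denominator of its entries.

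Let $D$ consist of $n$ copies of $Q$ and $n\lambda_C$ copies of each $A_C$. Define $D'$ in the same way from the $A'_C$. Then
$$\mathrm{Hom}(C,D')=t^{\delta_C}\mathrm{Hom}(C,D)>0\qquad\text{for all }C\in\mathcal C.$$
The structures agree on the unary views and on the relevant views. The other Boolean views vanish, because $D,D'\to Q$. At the free variables of one copy of $Q$, the values of $q$ differ by the factor $t^{\delta\cdot\mathbf n(q)}\ne1$. ∎

### C.2 Proof of Corollary 4.3

Suppose that $\mathcal V$ bag-determines $q$. Let $\mathcal V_Q$ consist of the views whose bodies map to $Q$.

If $D,D'$ agree on $\mathcal V_Q$, then $D\times Q$ and $D'\times Q$ agree on $\mathcal V$, and hence on $q$. Cancelling the factor $q(Q)[\mathbf x]>0$ gives $q(D)=q(D')$. So $\mathcal V_Q$ bag-determines $q$.

Let $\mathcal V^*$ be the set of components of the views in $\mathcal V_Q$. It also bag-determines $q$, so Theorem 4.2(b) holds for $\mathcal V^*$.

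Now let $D,D'$ have the same answer sets for $\mathcal V$, and let $\mathbf d$ be an answer to $q$ on $D$. Every view in $\mathcal V_Q$ has an answer on $D$, and hence on $D'$. Thus the Boolean members of $\mathcal V^*$ hold in both structures, and the unary members have equal answer sets.

Suppose that Cops win at $a$ on $C$, and that $C^a\to D^x$. The available views hold at $x$ in $D'$, and they contain all flags and branches of $C^a$. Hence $C^a\to D'^x$.

By conditions 1–3, every component of $Q$ is either covered by this argument or is a Boolean member of $\mathcal V^*$. So $\mathbf d$ is an answer on $D'$. The reverse inclusion follows by symmetry. ∎

## Appendix D. Proof of Theorem 4.6

We reduce from the infinite Post correspondence problem, which is undecidable [14]. An instance consists of two non-erasing morphisms $g,g':\{1,\dots,m\}^*\to\{1,2\}^*$. A *solution* is an infinite word $\omega$ with $g(\omega)=g'(\omega)$.

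### D.1 Finite sets closed under polyhedral relations

For a finite or infinite word over $\{1,2\}$, let $\langle c_1c_2\cdots\rangle=\sum_ic_i4^{-i}$. This value lies in $[0,1]$, and distinct infinite words have distinct values.

For a finite word $w$ and an infinite word $\omega$ over $\{1,\dots,m\}$, define
$$M_w=\begin{pmatrix}1&\langle g(w)\rangle&-\langle g'(w)\rangle\\0&4^{-|g(w)|}&0\\0&0&4^{-|g'(w)|}\end{pmatrix},\qquad \lambda_\omega=\big(1,\langle g(\omega)\rangle,-\langle g'(\omega)\rangle\big).$$
Then $M_{wj}=M_jM_w$ and $\lambda_\omega M_j=\lambda_{j\omega}$. Put $z=(0,1,1)^\top$ and $z_w=M_wz$. The word $\omega$ is a solution exactly when $\lambda_\omega z=0$.

For a $3\times3$ matrix $Z$, let $\|Z\|$ be the sum of the absolute values of its entries other than $Z_{11}$. Define relations between real $3\times3$ matrices by
$$\Gamma_0=\{(X,Y):Y=zz^\top\},$$
$$\Gamma_j=\{(X,Y):Y_{11}\ge0\text{ and }\Delta_{11}\ge2\|\Delta\|,\text{ where }\Delta=M_jXM_j^\top-Y\}\quad(1\le j\le m).$$
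Each is defined by finitely many non-strict linear inequalities with rational coefficients.

Call a set $S$ of matrices *closed* if it is finite and nonempty, and for every $X\in S$ and $0\le j\le m$ there is $Y\in S$ with $(X,Y)\in\Gamma_j$.

**Lemma D.1.** *If the instance has no solution, there is a closed set of matrices with rational entries in $[-1,1]$. If it has a solution, there is no closed set.*

*Proof.* Suppose that there is no solution. By compactness, $|\lambda_\omega z|$ is bounded away from zero. So for long $w$, the first coordinate of $z_w$ is bounded away from zero, while the other two are at most $4^{-|w|}$.

Choose $n\geq1$ such that $Z=z_wz_w^\top$ satisfies $Z_{11}\ge2\|Z\|$ whenever $|w|=n$. Then $\{z_wz_w^\top:|w|<n\}\cup\{0\}$ is closed.

Now suppose that $\omega$ is a solution and that $S$ is closed. Choose matrices $Z_n\in S$ with $Z_0=zz^\top$ and $(Z_{n-1},Z_n)\in\Gamma_{\omega_n}$. Let $\Delta_n$ be the corresponding matrix $\Delta$. Let $\lambda_n$ be the vector of the word $\omega_{n+1}\omega_{n+2}\cdots$, and put $a_n=\lambda_nZ_n\lambda_n^\top$. Then $a_0=0$, and
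$$a_{n-1}-a_n=\lambda_n\Delta_n\lambda_n^\top\ge(\Delta_n)_{11}-\|\Delta_n\|\ge\tfrac12(\Delta_n)_{11}\ge\|\Delta_n\|.\tag{8}$$

The sequence $a_n$ is nonincreasing and bounded, so $\Delta_n\to0$. Since $\Delta_n$ takes only finitely many values, there is $n_0$ such that $\Delta_n=0$ for $n>n_0$.

For these $n$ we have $Z_n=M_wZ_{n_0}M_w^\top$ with $|w|=n-n_0$. The last two rows of $M_w$ tend to zero and the first is bounded, so $\|Z_n\|\to0$. Also $a_n\ge-\|Z_n\|$, since $(Z_n)_{11}\geq0$.

Hence $a_n=0$ for all $n$, and (8) gives $\Delta_n=0$ for all $n$. But then $(Z_n)_{22}=16^{-|g(\omega_1\cdots\omega_n)|}$ takes infinitely many values, a contradiction. ∎

### D.2 The views

Add the relation $\Gamma_{m+1}=\{(X,Y):X=Y\}$. Write each $\Gamma_j$ as a system $\rho(1,X,Y)\le0$, where $\rho$ ranges over a finite set $L_j$ of integer linear forms in $(h,X,Y)$. Include the zero form in each $L_j$. Let $K$ be an integer larger than twice the sum of the absolute coefficients of any of these forms.

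We use vectors $\xi=(h,X,Y,\sigma_0,\dots,\sigma_{m+1})$. A *rule* is a triple $(W,\alpha,\beta)$, where $W$ is a set of coordinates and $\alpha,\beta$ are integer linear forms in $\xi$. There are two kinds.

- **Tests.** For each $j$ and each $\rho\in L_j$, take $W=\varnothing$, $\alpha=Kh$ and $\beta=Kh+\rho-\sigma_j$.
- **Steps.** For each $j$, take $\alpha=2\sigma_j$ and $\beta=\sigma_j$. The set $W$ consists of $h$ and $X$ if $j\le m$, and of $h$ and $Y$ if $j=m+1$.

The schema has a binary symbol $E_r$ for each rule $r$, and binary symbols $P_i,\bar P_i$ for each coordinate $i$. Below, every dot is a fresh existential variable. We use two abbreviations.

- $\mathrm{Star}_\alpha(x)$ has $\alpha_i$ facts $P_i(x,\cdot)$ for each positive coefficient $\alpha_i$, and $|\alpha_i|$ facts $\bar P_i(x,\cdot)$ for each negative one.
- $\mathrm{Good}(x)$ has all loops $E_r(x,x)$, and the facts $P_i(x,\cdot)$ and $\bar P_i(x,\cdot)$ for every $i$.

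For every rule $r=(W,\alpha,\beta)$ and every coordinate $i$, the views are:

- **(V1)** $E_r(x,y)$;
- **(V2)** $P_i(x,\cdot)\wedge\bar P_i(x,\cdot)$;
- **(V3)** $E_r(x,y)\wedge P_i(x,\cdot)\wedge\bar P_i(y,\cdot)$, if $i\in W$;
- **(V4)** $\exists y\;\mathrm{Star}_{-\beta}(x)\wedge E_r(x,y)\wedge\mathrm{Good}(y)\wedge\mathrm{Star}_\alpha(y)$.

The query is $q=\exists x\;\mathrm{Good}(x)\wedge P_h(x,\cdot)$. These queries have the form required by Theorem 4.6.

**Lemma D.2.** *If the views do not bag-determine $q$, there is a closed set.*

*Proof.* Let $D,D'$ be a counterexample. By (V1) and (V2), $\mathrm{Good}$ has the same table on both. Call its answers *good*.

For a good $x$, let $\xi_i(x)$ be the logarithm of the ratio of its $P_i$-out-degrees in $D'$ and $D$. By (V2), the corresponding logarithm for $\bar P_i$ is $-\xi_i(x)$. So the count of $\mathrm{Star}_\alpha(x)$ changes by the factor $\exp\alpha(\xi(x))$.

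Fix a rule $r=(W,\alpha,\beta)$ and a good $x$. By (V3), $\xi(y)$ agrees with $\xi(x)$ on $W$ for every good $E_r$-successor $y$ of $x$. There is at least one such successor, namely $x$ itself. By (V4),
$$\sum_yc_y\exp\alpha(\xi(y))=\exp\beta(\xi(x))\sum_yc_y.$$
Here $y$ ranges over the good successors, and $c_y>0$ is the count of $\mathrm{Good}(y)\wedge\mathrm{Star}_\alpha(y)$ in $D$. Hence some good successor has $\alpha(\xi(y))\ge\beta(\xi(x))$, and some good successor has $\alpha(\xi(y))\le\beta(\xi(x))$.

Since $q(D)\ne q(D')$, the coordinate $h$ is nonzero at some good element. After exchanging $D$ and $D'$ if necessary, its maximum is positive. Divide all vectors $\xi(x)$ by this maximum, which preserves the equalities on $W$ and the inequalities just obtained. Call a good element *top* if it now has $h=1$.

At a top element, each test gives $K\ge K+\rho-\sigma_j$. Thus $\sigma_j\ge\rho(1,X,Y)$ for all $\rho\in L_j$. In particular $\sigma_j\ge0$, and $\sigma_j=0$ implies $(X,Y)\in\Gamma_j$.

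Next take a top element $x$ and the step for $j$. Among the top elements that agree with $x$ on $W$, choose one with least $\sigma_j$. It has a successor of the same kind whose $\sigma_j$ is at most half as large. So this least value is zero.

Let $S$ be the set of $X$-parts of top elements. Given $X\in S$ and $j\le m$, the step for $j$ gives a top element with parts $(X,Y)\in\Gamma_j$. The step for $m+1$ then gives a top element with parts $(Y,Y)$. Hence $Y\in S$, and $S$ is closed. ∎

**Lemma D.3.** *If there is a closed set $S$ with rational entries in $[-1,1]$, the views do not bag-determine $q$.*

*Proof.* For $X,Y\in S$, form the vector $(1,X,Y,\sigma_0,\dots,\sigma_{m+1})$, where $\sigma_j=\max_{\rho\in L_j}\rho(1,X,Y)$. Multiply all these vectors by a common positive denominator, and add the zero vector. This gives a finite set $\Xi$ of integer vectors.

For each $\xi\in\Xi$ and each rule, either $\alpha(\xi)=\beta(\xi)$, or some $\xi'\in\Xi$ agrees with $\xi$ on $W$ and satisfies
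$$\alpha(\xi')<\beta(\xi)<\alpha(\xi).\tag{9}$$
For a test, take $\xi'=0$ and use the choice of $K$. For a step with $j\leq m$, closedness supplies a $\xi'$ with $\sigma_j=0$. For the step $m+1$, use the vector of the pair $(Y,Y)$.

In case (9), there are positive integers $n,n'$ with
$$n\,2^{\alpha(\xi)}+n'\,2^{\alpha(\xi')}=(n+n')\,2^{\beta(\xi)}.\tag{10}$$

For each $\xi\in\Xi$, create more elements labelled $\xi$ than any of these finitely many integers. We define $D$ and $D'$ on these common elements.

The relations $E_r$ are the same in both structures. If $\alpha(\xi)=\beta(\xi)$, an element labelled $\xi$ is its own only $E_r$-successor. Otherwise it has $n$ successors labelled $\xi$, including itself, and $n'$ successors labelled $\xi'$.

Let $L$ bound the absolute values of all coordinates in $\Xi$. In $D$, give every labelled element $2^L$ fresh $P_i$-successors and $2^L$ fresh $\bar P_i$-successors. In $D'$, give an element labelled $\xi$ instead $2^{L+\xi_i}$ and $2^{L-\xi_i}$ of them, respectively.

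Only labelled elements occur in answers to views. The structures agree on (V1) and (V2) by construction. They agree on (V3) because $E_r$ preserves the coordinates in $W$. They agree on (V4) by (10), or by $\alpha(\xi)=\beta(\xi)$.

The contribution of an element to $q$ is multiplied by $2^h$. Here $h\ge0$ everywhere, and $h>0$ for all nonzero labels. Hence $q(D')>q(D)$. ∎

By Lemmas D.1–D.3, the views bag-determine $q$ if and only if the instance $(g,g')$ has a solution. The views and the query are computable from the instance, which proves Theorem 4.6. ∎
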